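\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\idx}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{Uniqueness in every environment and weighted monotonicity\\ in multi-crowd models of pedestrian dynamics}
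\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when multi-crowd games of the kind studied by Aurell and Djehiche have exactly one equilibrium in every environment. Pedestrians move on the torus of dimension $d\ge2$, with unconstrained controls, quadratic energy cost and a fixed positive noise. An environment consists of a horizon, time-independent potentials, final costs and initial densities. For arbitrary continuous running couplings, the mean-field game has a unique equilibrium in every environment if and only if the Lasry--Lions monotonicity condition holds, with positive weights, within each class of mutually interacting crowds. For one crowd this is a converse to the Lasry--Lions uniqueness theorem. If the condition fails, suitable systems of corridors have arbitrarily many equilibria. The same condition characterizes existence and uniqueness for mean-field type games with continuously differentiable costs. For linear crowd aversion with a nonconstant even kernel and positive self-aversion, it says that the kernel is positive definite and that the irreducible blocks of an explicit matrix are diagonally semistable. This matrix condition also decides uniqueness of bounded equilibria under local aversion.

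\medskip
\noindent{\bf MSC 49N80, 91A16, 93E20, 35Q89}

\noindent{\bf Keywords: Crowd aversion, interacting populations, mean-field game, mean-field type game, monotonicity, diagonal stability}
\end{abstract}

\section{Introduction}

A planner who uses an equilibrium model to predict the motion of a crowd needs the model to make a single prediction. Two kinds of data enter such a model.
\begin{itemize}
\item The preferences of the pedestrians: how much they dislike being near members of their own crowd and of other crowds.
\item The environment: the walls, the targets, the initial positions and the time available.
\end{itemize}
The preferences are calibrated once, while the environment changes from site to site. We ask which preferences give a unique prediction in every environment.

Lachapelle and Wolfram \cite{LW} modeled two mutually averse crowds within the theory of mean-field games \cite{LL,HMC}. Aurell and Djehiche \cite{AD} gave the pedestrians a personal space $\phi$ and admitted any number $M$ of crowds. In their mean-field type game, crowd $j$ has distribution $m_j$ and pays
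\begin{equation}\label{eq:aversion}
\F_j(m)=\sum_{k=1}^M\lambda_{jk}\iint\phi(x-y)\,m_k(dy)\,m_j(dx)
\end{equation}
per unit time. They characterize its solutions under two assumptions: the matrix $\Lambda=(\lambda_{jk})$ is symmetric, and an associated control problem is convex. Related models with several populations are compared in \cite{BHL}.

The standard sufficient condition for uniqueness is the monotonicity condition of Lasry and Lions \cite{LL}. For several populations one may add the individual inequalities with positive weights, see \cite{C15,BC}, as Rosen \cite{R} did for concave games. This condition is restrictive, and many alternatives have been found. They include short horizons \cite{BC}, mild violations of monotonicity that are compensated by noise \cite{CP}, displacement monotonicity \cite{A,MM} and the conditions of \cite{GM}. Each of these also restricts the environment. In the other direction, nonuniqueness is known for particular classes of couplings \cite{BF,BrC,CV,C19}. To our knowledge, no necessary and sufficient condition has been given for general couplings, or for \eqref{eq:aversion} with a general matrix.

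This paper gives such a condition. We work on the torus of dimension $d\ge2$, with quadratic energy cost, unconstrained controls and any fixed positive noise. The crowds interact through the running cost only. They are grouped into classes whose members react to one another, directly or through intermediaries, and a coupling is called \emph{classwise monotone} if each class satisfies the Lasry--Lions inequality with some positive weights. Our results are as follows.
\begin{itemize}
\item For any continuous coupling, the mean-field game has a unique solution in every environment if and only if the coupling is classwise monotone. Otherwise the number of solutions is unbounded, even over environments in which all crowds share one time-independent potential and one final cost (Theorem \ref{thm:mfg}).
\item A mean-field type game with continuously differentiable costs has exactly one Nash equilibrium in every environment if and only if its marginal costs are classwise monotone (Theorem \ref{thm:mft}).
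\item For \eqref{eq:aversion}, with $\phi$ continuous, even, nonnegative and nonconstant and with $\lambda_{jk}\ge0$, $\lambda_{jj}>0$, this means that $\phi$ is positive definite and the irreducible blocks of $\Lambda+\diag(\Lambda)$ are diagonally semistable (Corollary \ref{cor:nonlocal}). Under local aversion, the matrix condition is equivalent to uniqueness among equilibria with bounded densities (Theorem \ref{thm:local}).
\end{itemize}
Sufficiency follows from the argument of Lasry and Lions. The contribution is necessity. The criterion does not involve the noise level and is unchanged when the coupling is multiplied by a positive constant. Hence neither strong noise nor weak interaction can replace monotonicity uniformly over environments. We do not treat $d=1$.

The main step is to show that fixed walls can offer pedestrians any finite menu of timetables. A group is placed in a long winding corridor with several exits, and the choice of exit determines where its members are at most times. A violation of monotonicity is then turned into a menu on which each timetable is the best reply to itself. The use of time-sharing and convex separation to produce constant weights has a precedent in robust control \cite{S}. Confinement of a diffusion by a large drift goes back to \cite{Ka}, and the matrix alternative used in the local case is a variant of those in \cite{BBP,Kr}.

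Section \ref{sec:prel} fixes the setting. Sections \ref{sec:mfg} and \ref{sec:mft} treat the two games, Section \ref{sec:av} specializes to crowd aversion, and Section \ref{sec:ex} contains examples. The longer constructions are in the appendix.

\section{Preliminaries}\label{sec:prel}

Throughout, $d\ge2$, $\sigma>0$ and $M\ge1$ are fixed, and $\idx n=\{1,\dots,n\}$. Let $\T=\R^d/\mathbb Z^d$, with distance $|x-y|$. Let $\pp$ be the compact space of probability measures on $\T$ with the Wasserstein distance $W_1$, and write $\ip g\mu=\int g\,d\mu$. For elements of $\pp^M$, and for flows $[0,T]\to\pp^M$, we use
\[
\dd(m,m')=\sum_{j=1}^MW_1(m_j,m_j'),\qquad \dd_T(m,m')=\frac1T\int_0^T\dd(m(t),m'(t))\,dt .
\]
A measure $\frac1n\sum_{a=1}^n\delta_{y_a}$ is called \emph{$n$-empirical}. Its atoms need not be distinct.

\begin{definition}[Environment]
An environment consists of a horizon $T>0$ and, for each $j\in\idx M$, a potential $V_j\in C^\infty(\T)$, a final cost $\Psi_j\in C^\infty(\T)$ and a smooth positive probability density $m^0_j$. It is \emph{common} if $V_j$ and $\Psi_j$ do not depend on $j$.
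\end{definition}

A pedestrian of crowd $j$ moves according to $dX_t=\alpha_tdt+\sigma dW_t$, with $X_0\sim m_j^0$. We use the weak formulation. Let $\W_x$ be the law of $x+\sigma W$ on $C([0,T];\T)$ and let $\W^j=\int\W_x\,m_j^0(x)dx$. A \emph{strategy} of crowd $j$ is a law $Q$ on this path space with initial marginal $m^0_j$ and finite relative entropy $H(Q|\W^j)$. Under $Q$ the coordinate process $X$ has an adapted drift $\alpha$, and $\sigma^2H(Q|\W^j)=\E^Q\int_0^T\frac12|\alpha_t|^2dt$, see \cite{Le}. We denote the law of $X_t$ by $Q_t$. The risk in the absence of interaction is
\[
C_j(Q)=\sigma^2H(Q|\W^j)+\E^Q\Big[\int_0^TV_j(X_t)dt+\Psi_j(X_T)\Big].
\]

For a bounded measurable field $U(t,x)$, define the probability measures
\[
P^{j,U}_x\ \propto\ \exp\Big(-\frac1{\sigma^2}\Big[\int_0^T\big(V_j(X_t)+U(t,X_t)\big)dt+\Psi_j(X_T)\Big]\Big)\W_x,
\qquad P^{j,U}=\int P_x^{j,U}m^0_j(x)dx .
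\]
For $U=0$ we write $P_x^j$ and $P^j$, and in a common environment $P_x=P_x^j$. By the definition of relative entropy,
\begin{equation}\label{eq:gibbs}
C_j(Q)+\int_0^T\ip{U(t,\cdot)}{Q_t}\,dt=\sigma^2H(Q|P^{j,U})+\text{const},
\end{equation}
where the constant does not depend on the strategy $Q$. So $P^{j,U}$ is the unique minimizer of the left-hand side. Moreover,
\begin{equation}\label{eq:dom}
P_x^{j,U}\le e^{2T\|U\|_\infty/\sigma^2}P^j_x .
\end{equation}
It will be important that the factor in \eqref{eq:dom} does not depend on $V_j$ or $\Psi_j$.

\section{The multi-crowd mean-field game}\label{sec:mfg}

\subsection{The model}

A pedestrian of crowd $j$ at position $x$ pays $F_j(x,m)$ per unit time when the crowds are distributed as $m$. We make one assumption.
\begin{itemize}
\item[(A1)] For each $j\in\idx M$, the function $F_j:\T\times\pp^M\to\R$ is continuous.
\end{itemize}

\begin{definition}[Solution to MFG-M]
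A vector of strategies $(Q^1,\dots,Q^M)$ with flow $m(t)=(Q^1_t,\dots,Q^M_t)$ solves MFG-M if, for each $j$, $Q^j$ minimizes \eqref{eq:gibbs} for the field $U_j(t,x)=F_j(x,m(t))$.
\end{definition}

By It\^o's formula and Girsanov's theorem, every classical solution of
\begin{equation}\label{eq:pde}
\left\{\begin{aligned}
-\partial_tu_j-\tfrac{\sigma^2}2\Delta u_j+\tfrac12|\nabla u_j|^2&=V_j(x)+F_j(x,m(t)),& u_j(T)&=\Psi_j,\\
\partial_tm_j-\tfrac{\sigma^2}2\Delta m_j-\nabla\cdot(m_j\nabla u_j)&=0,& m_j(0)&=m^0_j,
\end{aligned}\right.
\end{equation}
gives a solution to MFG-M, with drifts $-\nabla u_j$.

Let $\mathcal M=C([0,T];\pp^M)$. For $m\in\mathcal M$, let $\B(m)$ be the flow of the best replies $(P^{j,U_j})_j$, where $U_j=F_j(\cdot,m(\cdot))$. Solutions to MFG-M correspond one-to-one to fixed points of $\B$.

\begin{proposition}\label{prop:fix}
Assume (A1). Every nonempty closed convex set $\K\subset\mathcal M$ with $\B(\K)\subset\K$ contains a fixed point of $\B$. In particular, MFG-M has a solution in every environment.
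\end{proposition}
\begin{proof}
The map $\B$ is continuous by dominated convergence. The best replies have uniformly bounded densities with respect to $\W^j$, so their flows are uniformly $\frac12$-H\"older in time. Thus $\B(\mathcal M)$ is relatively compact, and Schauder's theorem applies.
\end{proof}

\subsection{Classwise monotonicity}

We say that crowd $j$ \emph{reacts to} crowd $k\ne j$ if $F_j(\cdot,m)-F_j(\cdot,m')$ is a nonconstant function for some $m,m'\in\pp^M$ that differ only in component $k$. This defines a directed graph on $\idx M$. Its strongly connected components are called \emph{classes}. Put
\[
L_j(m,m')=\ip{F_j(\cdot,m)-F_j(\cdot,m')}{m_j-m'_j}.
\]

\begin{definition}[Classwise monotonicity]
The coupling $F$ is classwise monotone if for each class $S$ there are weights $w_j>0$, $j\in S$, such that
\begin{equation}\label{eq:mono}
\sum_{j\in S}w_jL_j(m,m')\ge0\qquad\text{whenever } m_k=m'_k\text{ for all }k\notin S .
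\end{equation}
\end{definition}

For $M=1$ this is exactly the Lasry--Lions condition.

\begin{lemma}\label{lem:alt}
Assume (A1), and suppose that a class $S$ has no positive weights satisfying \eqref{eq:mono}. Then there are $n\in\mathbb N$, finitely many numbers $\tau_p>0$ with sum $1$, and $\mu^p,\nu^p\in\pp^M$ with $n$-empirical components, such that $\mu^p_k=\nu^p_k$ for $k\notin S$ and
\begin{equation}\label{eq:neg}
\sum_p\tau_pL_j(\mu^p,\nu^p)<0\qquad\text{for every }j\in S .
\end{equation}
\end{lemma}
\begin{proof}
We first show that any nonzero $w\in[0,\infty)^S$ satisfying \eqref{eq:mono} is positive. Suppose that $w_j>0=w_k$ with $j,k\in S$. Let $m,m'$ differ only in component $k$, and set $g=F_j(\cdot,m')-F_j(\cdot,m)$. Replace $m_j'$ by $m_j+s(\delta_x-m_j)$ in \eqref{eq:mono}, divide by $s$ and let $s\downarrow0$. This gives $g(x)\ge\ip g{m_j}$ for all $x$. Exchanging $m$ and $m'$ gives the reverse inequality. So $g$ is constant, and $j$ does not react to $k$. Since $S$ is strongly connected, the support of $w$ must be all of $S$.

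Hence no nonzero $w\ge0$ satisfies \eqref{eq:mono}. Consider the convex hull in $\R^S$ of the vectors $(L_j(m,m'))_{j\in S}$, where $m$ and $m'$ agree outside $S$. If it missed the open negative orthant, a separating hyperplane would provide such a $w$. This proves \eqref{eq:neg} for some measures. The inequalities are strict and $L_j$ is continuous, so the measures can be taken $n$-empirical for a large $n$.
\end{proof}

\subsection{Corridors}

The next proposition is where $d\ge2$ is used. A pedestrian who starts in $O_a$ and ignores the others follows, with almost equal probabilities, one of $N$ prescribed timetables $\gamma_a^1,\dots,\gamma^N_a$.

\begin{proposition}\label{prop:maze}
Let $T>0$, $\delta\in(0,1)$ and $N\ge2$. Let $\gamma^i_a:[0,T]\to\T$ be step functions, where $i\in\idx N$ and $a$ ranges over a finite set. There are $V,\Psi\in C^\infty(\T)$, disjoint nonempty open sets $O_a$, and open sets $Z^1,\dots,Z^N$ with disjoint closures, such that the events
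\[
E_a^i=\Big\{X_T\in Z^i,\quad\frac1T\int_0^T|X_t-\gamma^i_a(t)|\,dt<\delta\Big\}
\]
satisfy $P_x(E^i_a)>(1-\delta)/N$ for all $a$, all $i$ and all $x\in O_a$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:maze}.
\end{proof}

\subsection{A converse to the Lasry--Lions theorem}

\begin{theorem}\label{thm:mfg}
Let $d\ge2$ and $\sigma>0$, and assume (A1).
\begin{itemize}
\item[(i)] If $F$ is classwise monotone, then MFG-M has exactly one solution in every environment.
\item[(ii)] If $F$ is not classwise monotone, then for every $N\ge2$ there is a common environment in which MFG-M has at least $N$ solutions.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Existence is Proposition \ref{prop:fix}. Let $Q\neq\tilde Q$ be solutions with flows $m,\tilde m$. Adding the optimality inequalities for $Q^j$ and $\tilde Q^j$ gives
\begin{equation}\label{eq:LL}
\int_0^TL_j(m(t),\tilde m(t))\,dt\le0,
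\end{equation}
with strict inequality if $Q^j\ne\tilde Q^j$. The graph of classes has no cycles. So among the classes on which $Q$ and $\tilde Q$ differ, there is a class $S$ whose members react to no member of another such class. For $j\in S$, the value $L_j(m,\tilde m)$ is unchanged if $\tilde m_k$ is replaced by $m_k$ for all $k\notin S$. The weighted sum of \eqref{eq:LL} over $S$ now contradicts \eqref{eq:mono}.

\medskip
(ii) Take $S,n,\tau_p,\mu^p,\nu^p$ from Lemma \ref{lem:alt}. The horizon $T$ and a number $\delta\le\frac12$ are chosen at the end.

\emph{Step 1: candidate flows.} Divide $[0,T]$ into $N$ equal blocks, and each block into stages of lengths $\tau_pT/N$. For $i\in\idx N$, let the flow $m^i$ equal $\mu^p$ on stage $p$ of block $i$, and $\nu^p$ on stage $p$ of every other block. Set
\[
c_j(l,i)=\frac1T\int_0^T\ip{F_j(\cdot,m^i(t))}{m^l_j(t)}\,dt .
\]
For $l\ne i$, the flows $m^l$ and $m^i$ differ only on blocks $i$ and $l$. Adding the contributions of these two blocks, we get
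\begin{equation}\label{eq:gap}
c_j(l,i)-c_j(i,i)=-\frac1N\sum_p\tau_pL_j(\mu^p,\nu^p)\ge c>0,\qquad j\in S,
\end{equation}
with $c$ independent of $T$. In particular, the distances $\dd_T(m^i,m^l)$ are positive. They do not depend on $T$ either.

\emph{Step 2: timetables.} Number the atoms of each $\mu^p_j$ and $\nu_j^p$ modulo $n$, using the same numbering for both when $j\notin S$. Divide every stage into $n$ equal parts. For $a\in\idx n$, let $\gamma^i_{j,a}(t)$ be atom number $a+b$ of $m^i_j(t)$ when $t$ lies in part $b$ of a stage. Each timetable thus visits every atom for the same length of time during a stage, and the flows are constant on stages. Hence
\begin{equation}\label{eq:time}
\frac1n\sum_{a=1}^n\delta_{\gamma^i_{j,a}(t)}=m^i_j(t),\qquad
\frac1T\int_0^TF_j(\gamma^l_{j,a}(t),m^i(t))\,dt=c_j(l,i)\quad\text{for every }a .
\end{equation}
For $j\notin S$, the timetable $\gamma^i_{j,a}$ does not depend on $i$.

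Apply Proposition \ref{prop:maze} to these timetables, indexed by the pairs $(j,a)$. Choose smooth positive initial densities with $m^0_j(O_{j,a})\ge(1-\delta)/n$ for every $a$. This defines a common environment.

\emph{Step 3: invariant sets.} Let $\omega$ be an increasing concave modulus of continuity for all the $F_j$, with respect to $|x-y|+\dd(m,m')$. Fix $\eta>0$, independent of $T$, such that $\omega(2\eta)\le c/4$ and $2\eta<\dd_T(m^i,m^l)$ for $l\neq i$. The sets
\[
\K^i=\{m\in\mathcal M:\ \dd_T(m,m^i)\le\eta\}
\]
are nonempty, closed, convex and disjoint.

Let $\delta\le\eta$, $m\in\K^i$ and $U_j=F_j(\cdot,m(\cdot))$. By \eqref{eq:time} and Jensen's inequality,
\[
\Big|\frac1T\int_0^TU_j(t,X_t)\,dt-c_j(l,i)\Big|\le\frac c4\qquad\text{on }E^l_{j,a}.
\]
Let $j\in S$ and $l\neq i$. By \eqref{eq:gap}, the integral $\int_0^TU_j(t,X_t)dt$ along any path in $E^l_{j,a}$ exceeds that along any path in $E^i_{j,a}$ by at least $cT/2$. Therefore, for $x\in O_{j,a}$,
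\[
P^{j,U_j}_x\Big(\bigcup_{l\ne i}E^l_{j,a}\Big)\le\frac{e^{-cT/(2\sigma^2)}}{P_x(E^i_{j,a})}\le2Ne^{-cT/(2\sigma^2)} .
\]
For $j\notin S$ no such bound is needed, since all $N$ timetables coincide. For every $j$ and $x\in O_{j,a}$, the event that none of the $E^l_{j,a}$ occurs has $P_x$-probability at most $\delta$. By \eqref{eq:dom}, its $P_x^{j,U_j}$-probability is at most $\delta e^{2T\|F\|_\infty/\sigma^2}$.

Now couple mass $(1-\delta)/n$ of the paths starting in $O_{j,a}$ with $\gamma^i_{j,a}$, and couple the remaining mass $\delta$ arbitrarily. The first identity in \eqref{eq:time} gives
\[
\dd_T(\B(m),m^i)\le C\big(Ne^{-cT/(2\sigma^2)}+\delta e^{2T\|F\|_\infty/\sigma^2}\big),
\]
where $C$ depends only on $M$ and $d$. Choose first $T$ large and then $\delta$ small, so that the right-hand side is at most $\eta$. Then $\B(\K^i)\subset\K^i$ for every $i$, and Proposition \ref{prop:fix} gives $N$ different solutions.
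\end{proof}

\section{The mean-field type game}\label{sec:mft}

We now let each crowd act as one player, as in \cite{AD}. Crowd $j$ has the risk
\[
J_j(Q^1,\dots,Q^M)=C_j(Q^j)+\int_0^T\F_j(Q_t^1,\dots,Q_t^M)\,dt .
\]
The index $-j$ denotes all components other than $j$.
\begin{itemize}
\item[(A2)] Each $\F_j:\pp^M\to\R$ is continuous, and there are marginal costs $F_j$ satisfying (A1) such that, for all $m\in\pp^M$ and $\mu\in\pp$,
\[
\F_j(\mu,m_{-j})-\F_j(m)=\int_0^1\ip{F_j(\cdot,(1-s)m_j+s\mu,m_{-j})}{\mu-m_j}\,ds .
\]
\end{itemize}

\begin{definition}[Solution to MFT-M]
A vector of strategies $Q$ solves MFT-M if $J_j(Q)\le J_j(Q',Q^{-j})$ for every $j$ and every strategy $Q'$ of crowd $j$.
\end{definition}

The following link between the two games is standard.

\begin{lemma}\label{lem:link}
Assume (A2). Every solution to MFT-M solves MFG-M with coupling $F$. The converse holds if each $\F_j$ is convex in $m_j$.
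\end{lemma}
\begin{proof}
Let $Q$ have flow $m$, and let $I$ be the convex functional \eqref{eq:gibbs} with field $F_j(\cdot,m(\cdot))$. For $Q^s=(1-s)Q^j+sQ'$, assumption (A2) gives
\[
J_j(Q^s,Q^{-j})-J_j(Q)\le s\,(I(Q')-I(Q^j))+o(s).
\]
This proves the first claim. If $\F_j$ is convex in $m_j$, then $J_j(Q',Q^{-j})-J_j(Q)\ge I(Q')-I(Q^j)$, which proves the second.
\end{proof}

Without convexity, the solutions constructed in Theorem \ref{thm:mfg} need not solve MFT-M, and a separate argument is needed.

\begin{proposition}\label{prop:nonconvex}
Assume (A2). If some $\F_j$ is not convex in $m_j$, there is an environment in which MFT-M has either no solution or more than one.
\end{proposition}
\begin{proof}
See Appendix \ref{app:nonconvex}.
\end{proof}

\begin{theorem}\label{thm:mft}
Let $d\ge2$ and $\sigma>0$, and assume (A2). Then MFT-M has exactly one solution in every environment if and only if $F$ is classwise monotone. If each $\F_j$ is convex in $m_j$ and $F$ is not classwise monotone, then the number of solutions is unbounded over common environments.
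\end{theorem}
\begin{proof}
If each $\F_j$ is convex in $m_j$, all claims follow from Lemma \ref{lem:link} and Theorem \ref{thm:mfg}. Otherwise both sides of the equivalence are false. The first is false by Proposition \ref{prop:nonconvex}. The second is false because \eqref{eq:mono}, applied to pairs that differ only in component $j$, makes the derivative of $\F_j$ nondecreasing along segments in $m_j$.
\end{proof}

\begin{remark}
The model of \cite{AD} has a drift $b(t,x,\alpha)$ shared by all crowds, and no running potential. The potential built in Appendix \ref{app:maze} has the form $V=\frac12|\nabla h|^2+\frac{\sigma^2}2\Delta h$. By \eqref{eq:girsanov} below, the risks change only by constants if we remove $V$, add $h$ to the final costs and use the drift $b=\nabla h(x)+\alpha$. So the examples behind Theorems \ref{thm:mfg} and \ref{thm:mft} can be written in that form too. Unlike \cite{AD}, we do not restrict the controls to a compact set.
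\end{remark}

\section{Nonlocal and local crowd aversion}\label{sec:av}

A real square matrix $K$ is \emph{diagonally semistable} if $DK+K^TD$ is positive semidefinite for some diagonal matrix $D$ with positive diagonal entries. The \emph{irreducible blocks} of $K$ are its principal submatrices $K_S$, where $S$ is a strongly connected component of the graph $\{(j,k):K_{jk}\ne0\}$. The relevant condition is the following.
\begin{itemize}
\item[(DS)] Every irreducible block of $K$ is diagonally semistable.
\end{itemize}
The aversion matrix $\Lambda$ is assumed to have nonnegative entries and a positive diagonal. It need not be symmetric.

\subsection{Nonlocal aversion}

\begin{corollary}\label{cor:nonlocal}
Let $d\ge2$ and $\sigma>0$. Let $\phi\ge0$ be continuous, even and nonconstant on $\T$, and let $\F_j$ be given by \eqref{eq:aversion}. Then MFT-M has exactly one solution in every environment if and only if $\hat\phi(\xi)\ge0$ for all $\xi\in\mathbb Z^d$ and $K=\Lambda+\diag(\Lambda)$ satisfies (DS). If $\hat\phi\ge0$ and (DS) fails, the number of solutions is unbounded over common environments.
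\end{corollary}
\begin{proof}
Assumption (A2) holds with $F_j=\sum_kK_{jk}\,\phi*m_k$, and $j$ reacts to $k\neq j$ exactly when $K_{jk}\neq0$. Every smooth $f:\T\to\R^S$ with mean zero is a multiple of a difference of probability densities. By continuity, it suffices to test \eqref{eq:mono} on such differences. With $D=\diag(w)$, it becomes
\[
\sum_{\xi\ne0}\hat\phi(\xi)\,\hat f(\xi)^*(DK_S+K_S^TD)\hat f(\xi)\ge0 .
\]
This holds for all $f$ if and only if $\hat\phi(\xi)(DK_S+K_S^TD)$ is positive semidefinite for each $\xi\ne0$. The matrix in parentheses has a positive diagonal, $\hat\phi(0)>0$, and $\hat\phi(\xi)\neq0$ for some $\xi\neq0$. So classwise monotonicity is equivalent to the stated conditions. Finally, $\hat\phi\ge0$ makes $\F_j$ convex in $m_j$. Apply Theorem \ref{thm:mft}.
\end{proof}

\begin{remark}
The same computation applies to MFG-M with $F_j=\sum_k\phi_{jk}*m_k$ for arbitrary continuous kernels, such as forward-looking personal spaces. Let $\hat\Phi=(\hat\phi_{jk})$. Uniqueness in every environment holds if and only if each class $S$ has a single positive diagonal matrix $D$ such that $D\hat\Phi_S(\xi)+\hat\Phi_S(\xi)^*D$ is positive semidefinite for all $\xi\neq0$.
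\end{remark}

\subsection{Local aversion}

Local aversion corresponds to $\phi=\delta_0$, that is,
\begin{equation}\label{eq:local}
F_j(x,m)=\sum_kK_{jk}m_k(x),\qquad \F_j(m)=\sum_k\lambda_{jk}\int m_j(x)m_k(x)\,dx\in[0,\infty].
\end{equation}
The marginals of every strategy have densities, and we call a solution \emph{bounded} if they are bounded on $[0,T]\times\T$. Assumption (A1) now fails, and crowds in separate corridors do not interact. We use crowd-specific potentials instead, together with bifurcation from a stationary state. Bifurcation methods were applied to non-monotone mean-field games in \cite{CV,C19}.

\begin{proposition}\label{prop:local}
Let $K$ be a real matrix that violates (DS), and let $F$ be given by \eqref{eq:local}. There is an environment in which \eqref{eq:pde} has two classical solutions with different densities.
\end{proposition}
\begin{proof}
See Appendix \ref{app:local}.
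\end{proof}

\begin{theorem}\label{thm:local}
Let $d\ge2$ and $\sigma>0$, and consider the costs \eqref{eq:local}. For any real matrix $K$, MFG-M has at most one bounded solution in every environment if and only if $K$ satisfies (DS). The same holds for MFT-M, with $K=\Lambda+\diag(\Lambda)$.
\end{theorem}
\begin{proof}
Under (DS), the uniqueness proof in Theorem \ref{thm:mfg}(i) applies to bounded solutions without change. The converse is Proposition \ref{prop:local}.

It remains to see that the two games have the same bounded solutions when $K=\Lambda+\diag(\Lambda)$. For bounded $Q$, in the notation of Lemma \ref{lem:link},
\[
J_j(Q',Q^{-j})-J_j(Q)=I(Q')-I(Q^j)+\lambda_{jj}\int_0^T\|Q'_t-Q^j_t\|_{L^2}^2\,dt .
\]
So a bounded solution to MFG-M solves MFT-M. Conversely, let $Q$ be a bounded solution to MFT-M. The minimizer $Q'$ of $I$ has bounded marginal densities, since it is dominated by a multiple of $\W^j$. Applying the identity to $(1-s)Q^j+sQ'$ and letting $s\downarrow0$ gives $I(Q^j)\le I(Q')$.
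\end{proof}

\section{Examples}\label{sec:ex}

In the first three examples, the aversion is either local or given by a kernel as in Corollary \ref{cor:nonlocal} with $\hat\phi\ge0$. Uniqueness means uniqueness for MFT-M in every environment, among bounded solutions in the local case.

\paragraph{Symmetric aversion.} The eigenvalues of a diagonally semistable matrix have nonnegative real parts. So a symmetric $K$ satisfies (DS) exactly when it is positive semidefinite. In the notation of \cite{AD}, $K=\bar\Lambda+\bar\Lambda^T$. The condition used there to obtain convexity in the densities is therefore necessary for uniqueness.

\paragraph{Two crowds.} Uniqueness holds if and only if $\lambda_{12}\lambda_{21}\le4\lambda_{11}\lambda_{22}$. Indeed, if $\lambda_{12}\lambda_{21}=0$, the blocks have size one. Otherwise (DS) asks for positive weights with $(w_1\lambda_{12}+w_2\lambda_{21})^2\le16w_1w_2\lambda_{11}\lambda_{22}$, and the best choice is $w_1\lambda_{12}=w_2\lambda_{21}$.

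\paragraph{Three crowds in a cycle.} Let each crowd avoid itself and the next one:
\[
\Lambda=\begin{pmatrix}1&\lambda&0\\0&1&\lambda\\ \lambda&0&1\end{pmatrix},\qquad\lambda>0 .
\]
Any two of the crowds, taken alone, have uniqueness for every $\lambda$. The principal minors of $K$ are $2$, $4$ and $8+\lambda^3$, so they are all positive. Nevertheless, uniqueness for the three crowds holds if and only if $\lambda\le4$. To see this, average $DK+K^TD$ over cyclic permutations of the indices, which reduces (DS) to the case where $D$ is the identity. The eigenvalues of $K+K^T$ are $4+2\lambda$, $4-\lambda$ and $4-\lambda$.

\paragraph{A flat personal space.} The kernel in \cite{AD} is a mollified indicator of a ball. If the mollifier is narrow, $\phi$ is constant near the origin. Since $\phi(0)-\phi(x)=\sum_\xi\hat\phi(\xi)(1-\cos2\pi\xi\cdot x)$, a nonconstant kernel of this kind has a negative Fourier coefficient. So for every $\Lambda$ and every noise level there is an environment in which MFT-M does not have exactly one solution, even when $M=1$.

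\section{Appendix}

\subsection{Proof of Proposition \ref{prop:maze}}\label{app:maze}

Fix $\ve\in(0,1)$ with $(1+\sqrt d)\ve<\delta$ and $(1-\ve)^2/(1+\ve)>1-\delta$.

\emph{Step 1: the corridors.} We encode the $N$ timetables in one route, to be traveled at $N$ very different speeds. Put $v_0=0$ and $v_i=\ve^{N-i}$ for $i\in\idx N$. Define a step function $g_a$ by
\[
g_a(s)=\gamma_a^i(s/v_i)\qquad\text{for }v_{i-1}T<s\le v_iT,
\]
and extend its first and last steps to all of $\R$. Values at isolated points play no role, so we assume that all steps have positive length. Then $g_a(v_it)=\gamma^i_a(t)$ for almost every $t\in(\ve T,T]$.

We claim that there is a constant $C_0$ with the following property. For all large $R$ and all $\ell\ge2RT$, there are disjoint smooth embedded arcs $\Gamma_a:[-\ell,\ell]\to\T$, parametrized by arclength, such that
\begin{equation}\label{eq:arc}
|\Gamma_a(s)-g_a(s/R)|<\ve
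\end{equation}
unless $s$ is within $C_0$ of $\pm\ell$ or of a jump of $g_a(\cdot/R)$.

For each step of each $g_a$, mark a point within $\ve/2$ of its value, with all marked points distinct. Since $d\ge2$, the diffeomorphisms of $\T$ act transitively on ordered tuples of distinct points. Taking images of disjoint segments, we obtain disjoint smooth arcs such that arc $a$ passes through its marked points in order. Let $C_0$ be their total length. Cut each arc into pieces, each with one marked point in its interior. A piece can be lengthened by any prescribed amount, by inserting a rapid oscillation in a tiny ball around its marked point. The arcs remain embedded and disjoint. Give each piece the length of the corresponding step of $g_a(\cdot/R)$ in $[-\ell,\ell]$. All points of a piece at arclength more than $C_0$ from its ends then lie in the tiny ball, which proves the claim.

\emph{Step 2: the exits.} Let $Y$ be $\sigma$ times a standard real Brownian motion. The bridge $\tilde Y_t=Y_t-tY_T/T$ is independent of $Y_T$. Choose $C_1$ with $\mathbb P(\sup_{t\le T}|\tilde Y_t|<C_1)>1-\ve$, and set
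\[
I_i=(Rv_iT-1,Rv_iT+1),\qquad G_i=\Big\{Y_T\in I_i,\ \sup_{t\le T}|\tilde Y_t|<C_1\Big\}.
\]
On $G_i$ we have $|Y_t-Rv_it|<C_1+1$ for all $t\le T$. Fix $R$ so large that the $I_i$ have disjoint closures, $RT>C_0+C_1+2$, and, for all $a$ and $i$, the set of $t$ for which $v_it$ is within $(C_0+C_1+1)/R$ of a jump of $g_a$ has measure at most $\ve T$. By \eqref{eq:arc}, on $G_i$ we have $|\Gamma_a(Y_t)-\gamma_a^i(t)|<\ve$ outside a set of times of measure $2\ve T$. Hence
\begin{equation}\label{eq:follow}
\frac1T\int_0^T|\Gamma_a(Y_t)-\gamma^i_a(t)|\,dt\le(1+\sqrt d)\ve<\delta\qquad\text{on }G_i .
\end{equation}

Choose $\chi_i\in C_c^\infty(I_i)$ with $\chi_i\ge0$ and $\E\chi_i(Y_T)=(1-\ve)/N$, and let $\chi=\ve+\sum_i\chi_i$. Then
\begin{equation}\label{eq:chi}
\E\chi(Y_T)=1,\qquad\E[\chi(Y_T);G_i]\ge(1-\ve)^2/N .
\end{equation}
Now fix $\ell\ge2RT$ so large that $\|\chi\|_\infty\mathbb P(\sup_{t\le T}|Y_t|\ge\ell-1)<\ve$, and fix the arcs.

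\emph{Step 3: the walls.} Take disjoint thin closed normal tubes around the arcs $\Gamma_a([-\ell+1,\ell-1])$. Near tube $a$, let $s(x)$ be the parameter of the nearest point of $\Gamma_a$, and let $q(x)=\frac12\operatorname{dist}(x,\Gamma_a)^2$. These functions are smooth, and
\[
|\nabla q|^2=2q,\quad\nabla s\cdot\nabla q=0\quad\text{in the tube},\qquad|\nabla s|=1,\quad\Delta s=0\quad\text{on }\Gamma_a .
\]
For the last identity, note that $s$ is constant in normal directions. Moreover, differentiating $s(\Gamma_a(r))=r$ twice gives $\nabla^2s(\Gamma_a',\Gamma_a')=-\Gamma_a'\cdot\Gamma_a''=0$.

Let $Z^i$ be the set of interior points of the tubes with $s(x)\in I_i$. Extend $q$ from the tubes to a smooth function on $\T$, and extend $\chi\circ s$ to a smooth function $\tilde\chi$ with $0<\tilde\chi\le\|\chi\|_\infty$. For $\beta>0$ set
\[
h=-\beta q,\qquad V=\tfrac12|\nabla h|^2+\tfrac{\sigma^2}2\Delta h,\qquad\Psi=-h-\sigma^2\log\tilde\chi .
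\]
Let $\tilde P_x$ be the law of the solution of $dX_t=\nabla h(X_t)dt+\sigma dW_t$, $X_0=x$. By Girsanov's theorem and It\^o's formula,
\begin{equation}\label{eq:girsanov}
\frac{d\tilde P_x}{d\W_x}=\exp\Big(\frac1{\sigma^2}\Big[h(X_T)-h(x)-\int_0^TV(X_t)dt\Big]\Big).
\end{equation}
Thus $P_x$ is proportional to $\tilde\chi(X_T)\tilde P_x$.

Work under $\tilde P_x$ with $x=\Gamma_a(0)$. Let $\tau$ be the minimum of $T$ and the exit time from the tube. Up to time $\tau$,
\[
dq(X_t)=\big(-2\beta q+\tfrac{\sigma^2}2\Delta q\big)dt+\sigma\nabla q\cdot dW_t,\qquad
ds(X_t)=\tfrac{\sigma^2}2\Delta s\,dt+\sigma\nabla s\cdot dW_t .
\]
The first equation gives $\E\int_0^\tau q(X_t)dt\le C/\beta$, with $C$ independent of $\beta$. The drift of $q^2$ is at most $Cq$, so $\E q(X_{\tau'})^2\le C/\beta$ for every stopping time $\tau'\le\tau$. Hence $\sup_{t\le\tau}q(X_t)\to0$ in probability as $\beta\to\infty$.

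Realize $Y$ as $\sigma\int|\nabla s|^{-1}\nabla s\cdot dW$, with a fixed unit vector as integrand after time $\tau$. The second equation and Doob's inequality give $\sup_{t\le\tau}|s(X_t)-Y_t|\to0$ in probability. So on the event $\{\sup_{t\le T}|Y_t|<\ell-1\}$, the probability of leaving the tube tends to zero, and $\sup_{t\le T}|X_t-\Gamma_a(Y_t)|\to0$ in probability. By \eqref{eq:follow}, \eqref{eq:chi} and the choice of $\ell$,
\[
\limsup_{\beta\to\infty}\E\tilde\chi(X_T)\le1+\ve,\qquad\liminf_{\beta\to\infty}\E[\tilde\chi(X_T);E^i_a]\ge(1-\ve)^2/N .
\]
Fix $\beta$ so large that $P_{\Gamma_a(0)}(E_a^i)>(1-\delta)/N$ for all $a$ and $i$. The events $E_a^i$ are open and $x\mapsto P_x$ is weakly continuous. So these inequalities persist on small disjoint neighborhoods $O_a$ of the points $\Gamma_a(0)$. \qed

\subsection{Proof of Proposition \ref{prop:nonconvex}}\label{app:nonconvex}

We offer the nonconvex crowd two exits and vary the price of one of them. The crowd will never split evenly, so its choice has to jump.

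Suppose that $\F_1$ is not convex in $m_1$. By continuity, midpoint convexity fails at empirical measures. So there are $c>0$ and $n$-empirical measures $\mu^1,\mu^2,\nu_2,\dots,\nu_M$ such that, with
\[
\mu_\theta=\theta\mu^1+(1-\theta)\mu^2,\qquad A_b(\theta)=\F_1(\mu_\theta,\nu_2,\dots,\nu_M)+b\theta,
\]
we have
\begin{equation}\label{eq:bump}
A_b(\tfrac12)\ge\min\{A_b(0),A_b(1)\}+c\qquad\text{for all }b\in\R .
\end{equation}
By repeating atoms, $n$ can be made as large as we wish without changing the measures. Put $b_0=4\|\F_1\|_\infty+2c$.

Let $y^i_1,\dots,y^i_n$ be the atoms of $\mu^i$. Divide $[0,T]$ into $n!$ equal intervals, indexed by the permutations $\pi$ of $\idx n$, and let $\gamma^i_{1,a}=y^i_{\pi(a)}$ on interval $\pi$. For $j\ge2$, let $\gamma^1_{j,a}=\gamma^2_{j,a}$ be constant and equal to atom $a$ of $\nu_j$. Apply Proposition \ref{prop:maze} with $N=2$ and $\delta\le\frac13$, and choose initial densities with $m^0_j(O_{j,a})\ge(1-\delta)/n$. The laws $P^j$ below refer to this environment.

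Let $\zeta:\T\to[0,1]$ be smooth, equal to $1$ on $Z^1$ and to $0$ on $Z^2$. For $|b|\le b_0$, consider the environment in which $bT\zeta$ is added to $\Psi_1$. Write $\theta(Q^1)=\E^{Q^1}\zeta(X_T)$. By \eqref{eq:gibbs}, up to a constant,
\begin{equation}\label{eq:J1}
J_1(Q)=\sigma^2H(Q^1|P^1)+bT\theta(Q^1)+\int_0^T\F_1(m(t))\,dt .
\end{equation}

Call a strategy of crowd $j$ \emph{tame} if its density with respect to $P^j$ is at most $3\exp((2\|F\|_\infty+b_0)T/\sigma^2)$. This bound does not depend on $\delta$. By Lemma \ref{lem:link} and the formula for best replies, every solution to MFT-M consists of tame strategies. Below, $o(1)$ refers to $\delta\to0$ with $n$ and $T$ fixed, and is uniform over tame strategies and $|b|\le b_0$.

Consider a vector of tame strategies, and set $\theta_a=Q^1(X_T\in Z^1\,|\,X_0\in O_{1,a})$ and $\bar\theta=\frac1n\sum_a\theta_a$. Then $\theta(Q^1)=\bar\theta+o(1)$. The flow is within $o(1)$, in $\dd_T$, of the flow that equals $(\mu^\pi,\nu_2,\dots,\nu_M)$ on interval $\pi$, where
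\[
\mu^\pi=\frac1n\sum_{a=1}^n\Big(\theta_a\delta_{y^1_{\pi(a)}}+(1-\theta_a)\delta_{y^2_{\pi(a)}}\Big).
\]
For a uniformly random $\pi$ and $a\ne a'$, the pair $(\pi(a),\pi(a'))$ is within $1/n$ in total variation of an independent uniform pair. So $\ip g{\mu^\pi}$ has mean $\ip g{\mu_{\bar\theta}}$ and variance at most $C\|g\|^2_\infty/n$. The $1$-Lipschitz functions vanishing at $0$ form a compact set. Hence the average of $W_1(\mu^\pi,\mu_{\bar\theta})$ over $\pi$ tends to $0$ as $n\to\infty$, uniformly in $(\theta_a)$. We can therefore fix $n$, independently of $T$, so that
\begin{equation}\label{eq:approx}
\Big|b\,\theta(Q^1)+\frac1T\int_0^T\F_1(m(t))\,dt-A_b(\theta(Q^1))\Big|\le\frac c8+o(1).
\end{equation}

For $i=1,2$, crowd $1$ can deviate by using $P_x(\cdot\,|E^i_{1,a})$ for $x\in O_{1,a}$ and $P_x$ for all other $x$. These two strategies are tame, have entropy at most $\log3$ with respect to $P^1$, and have $\theta=1-o(1)$ and $\theta=o(1)$, respectively. Choose $T\ge8\sigma^2\log3/c$ and then $\delta$ small. By \eqref{eq:J1} and \eqref{eq:approx}, every solution to MFT-M satisfies
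\[
A_b(\theta(Q^1))\le\min\{A_b(0),A_b(1)\}+c/2 .
\]
By \eqref{eq:bump}, $\theta(Q^1)\ne\frac12$. By the choice of $b_0$, we have $\theta(Q^1)<\frac12$ if $b=b_0$, and $\theta(Q^1)>\frac12$ if $b=-b_0$.

Suppose that there is exactly one solution for each $b\in[-b_0,b_0]$. The tame strategies form a weakly compact set. A weak limit of solutions with parameters tending to $b$ is a solution with parameter $b$, because the entropy is lower semicontinuous and all other terms of the risks are continuous. So the solution depends continuously on $b$, and so does $\theta(Q^1)$. This contradicts the intermediate value theorem. \qed

\subsection{Proof of Proposition \ref{prop:local}}\label{app:local}

\emph{Step 1: scaling.} Suppose that $(u,m)$ solves \eqref{eq:pde} with $\sigma^2=2$ and matrix $\ve K$. Let $\nu>0$, and let $n$ be a positive integer. Then $\nu u(\nu n^2t,nx)$ and $m(\nu n^2t,nx)$ solve \eqref{eq:pde} with $\sigma^2=2\nu$ and matrix $\nu^2n^2\ve K$, in a rescaled environment. It therefore suffices to treat $\sigma^2=2$ and the matrix $\ve K$, for all sufficiently small $\ve>0$.

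\emph{Step 2: a negative determinant.} Let $K_S$ be an irreducible block that is not diagonally semistable. Suppose that $D=\diag(w)\ge0$ makes $DK_S+K_S^TD$ positive semidefinite, and that $w_j>0=w_k$. The $(k,k)$ entry of this matrix vanishes, so its $(j,k)$ entry $w_jK_{jk}$ vanishes too. By irreducibility, $w$ is either positive or zero, and the first case is excluded. Separation, as in Lemma \ref{lem:alt}, now gives finitely many $y^p\in\R^S$ with $\sum_py^p_j(K_Sy^p)_j<0$ for all $j\in S$.

Put $G_{jk}=\sum_py_j^py_k^p$. The matrix $B^0=(K_{jk}G_{jk})_{j,k\in S}$ has negative row sums. So there is a positive diagonal matrix $D'$ such that $B^0+D'$ annihilates $(1,\dots,1)$, and
\[
0=\det(B^0+D')=\sum_{I\subset S}\det B^0_I\prod_{j\in S\setminus I}D'_{jj}.
\]
The term with $I=\emptyset$ is positive. Hence $\det B^0_I<0$ for some nonempty $I\subset S$, which we fix.

\emph{Step 3: two rooms for each crowd.} A \emph{bump} is a positive multiple of a translate and dilate of $e^{-1/(1-|x|^2)}1_{|x|<1}$, supported in a small ball. A \emph{chain} is a finite sum of bumps whose positivity set is connected. Every chain $\psi$ satisfies
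\begin{equation}\label{eq:poinc}
\int g^2\psi\le C_\psi\int|\nabla g|^2\psi\qquad\text{whenever }\int g\psi=0 .
\end{equation}
Indeed, each bump is log-concave and so satisfies a Poincar\'e inequality \cite{Bo}. Consequently the means of $g$ with respect to two overlapping bumps differ by at most $C(\int|\nabla g|^2\psi)^{1/2}$, and \eqref{eq:poinc} follows.

Take translates $b_p,b_p'$ of one bump, with $\int b_p^2=\frac12$, disjoint supports, and centers on a short segment of the $x_1$-axis. The functions $\sum_py^p_j(b_p-b'_p)$ are nonzero, have mean zero and have Gram matrix $G$. For each $j\in I$, join the positive bumps of this function by a comb of small positive bumps on the side $x_2>0$. Join its negative bumps by a comb of negative bumps on the side $x_2<0$. Give the two combs equal mass and very small amplitude, and normalize the result in $L^1$.

We obtain smooth functions $f_j$, $j\in I$, with $\int f_j=0$ and $\int|f_j|=1$, whose positive and negative parts $f_j^\pm$ are chains with disjoint supports. The small perturbation and the normalization preserve the sign of the determinant, so
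\begin{equation}\label{eq:B}
\det B<0,\qquad B=\Big(K_{jk}\int f_jf_k\Big)_{j,k\in I}.
\end{equation}

For $j\in I$ and $\delta\in(0,1]$, put $\rho_j=(|f_j|+\delta)/(1+\delta)$. For $j\notin I$, put $\rho_j=1$ and $f_j=0$. The operator $\mathcal L_jg=-\rho_j^{-1}\nabla\cdot(\rho_j\nabla g)$ has eigenvalues $0=\kappa_{j,0}<\kappa_{j,1}\le\kappa_{j,2}\le\cdots$, with eigenfunctions $e_{j,n}$ orthonormal in $L^2(\rho_j)$. We claim that, for $j\in I$ and as $\delta\to0$,
\begin{equation}\label{eq:spec}
\kappa_{j,1}\le C\delta,\qquad\kappa_{j,2}\ge1/C,\qquad\rho_je_{j,1}\to f_j\ \text{ in }L^2,\text{ up to sign}.
\end{equation}
For the first bound, test the Rayleigh quotient with a smooth function equal to $\pm1$ on the support of $f_j^\pm$, minus its $\rho_j$-mean. For the second, let $\int gf_j^+=\int gf_j^-=0$. Then \eqref{eq:poinc} and the Poincar\'e inequality on $\T$ give $\int g^2\rho_j\le C\int|\nabla g|^2\rho_j$ uniformly in $\delta$, and the max-min principle applies. For the third, the first bound gives $\int|\nabla e_{j,1}|^2(|f_j|+\delta)\le C\delta$. Together with the normalization, this bounds $e_{j,1}$ in $H^1$. Any $L^2$-limit $e$ is constant on $\{f_j>0\}$ and on $\{f_j<0\}$, with $\int e|f_j|=0$ and $\int e^2|f_j|=1$. Thus $e|f_j|=\pm f_j$.

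\emph{Step 4: linearization.} Let $\bar u_j=-\log\rho_j$, and choose the environment
\[
V_j=-\Delta\bar u_j+\tfrac12|\nabla\bar u_j|^2-\ve(K\rho)_j,\qquad\Psi_j=\bar u_j,\qquad m_j^0=\rho_j .
\]
Then $(\bar u,\rho)$ solves \eqref{eq:pde} for every $T$.

Given fields $U=(U_j)$, solve the first equation of \eqref{eq:pde} with right-hand side $V_j+\ve(K\rho)_j+U_j$. Then solve the second equation, and put $\Phi_T(U)=\ve K(m-\rho)$. Rescale time to $[0,1]$ and regard $\Phi_T$ as a map on the parabolic H\"older space $\mathcal X=C^{1/4,1/2}([0,1]\times\T)^M$. The substitution $e^{-u_j/2}$ makes the first equation linear. By Schauder estimates, $(T,U)\mapsto\Phi_T(U)$ is continuous and compact for $T$ in compact subsets of $(0,\infty)$, and is differentiable in $U$. We have $\Phi_T(0)=0$. Any other fixed point gives a classical solution with $m\ne\rho$.

Write $u_j=\bar u_j+v_j$ and $m_j=\rho_j(1+z_j)$. In the original time variable, the linearized equations are
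\[
-\partial_tv_j+\mathcal L_jv_j=U_j,\quad v_j(T)=0,\qquad\partial_tz_j+\mathcal L_jz_j=-\mathcal L_jv_j,\quad z_j(0)=0 .
\]
On $L^2(0,1)$, let $(A_bg)(s)=\int_0^se^{-b(s-r)}g(r)dr$, so that $\|A_b\|\le\min(1,1/b)$. On $L^2(\T)$, let $\Pi[f]g=f\int fg$. Expanding in eigenfunctions, we find $\Phi_T'(0)=-\ve K\diag(\mathcal R_1,\dots,\mathcal R_M)$, where
\begin{equation}\label{eq:R}
\mathcal R_j=\sum_{n\ge1}\kappa_{j,n}T^2A_{\kappa_{j,n}T}A^*_{\kappa_{j,n}T}\otimes\Pi[\rho_je_{j,n}] .
\end{equation}
The time factor in term $n$ has norm at most $\min(T,1/\kappa_{j,n})$. By Bessel's inequality in $L^2(\rho_j)$, the sum over $n\ge n_0$ has norm at most
\begin{equation}\label{eq:tail}
\|\rho_j\|_\infty\min(T,1/\kappa_{j,n_0})
\end{equation}
on $L^2((0,1)\times\T)$. In particular, $\Phi_T'(0)$ is compact on $L^2$. By parabolic regularity, its nonzero eigenvalues and their algebraic multiplicities are the same in $L^2$ and in $\mathcal X$.

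We use the Leray--Schauder index formula \cite{De}: if $1$ is not an eigenvalue of $\Phi_T'(0)$, the fixed point $0$ has index $(-1)^r$, where $r$ is the total algebraic multiplicity of the eigenvalues in $(1,\infty)$. By \eqref{eq:tail}, the index is $+1$ for small $T$.

\emph{Step 5: a horizon with index $-1$.} Let $g_1>g_2\ge\cdots>0$ be the eigenvalues of $A_1A_1^*$. The first is simple because this operator has a positive kernel. By \eqref{eq:B}, $B$ has a negative eigenvalue of odd algebraic multiplicity. Let $-\beta_1<-\beta_2<\cdots$ be all such eigenvalues. The product $g_1\beta_1$ is strictly larger than the supremum of the other products $g_n\beta_i$. So we can choose $\theta>0$ such that $\theta g_1\beta_1>1$, all other products $\theta g_n\beta_i$ are less than $1$, and $1$ is not an eigenvalue of $-\theta A_1A_1^*\otimes B$. The eigenvalues of this operator in $(1,\infty)$ then have odd total multiplicity.

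For $j\in I$, the eigenvalue $\kappa_{j,1}$ is a positive continuous function of $\delta$ that tends to $0$ with $\delta$. For every small $\ve$ we can thus choose $\delta=\delta_j(\ve)$ so that $\kappa_{j,1}=\ve/\theta$, and $\delta_j(\ve)\to0$ as $\ve\to0$. Take $T_\ve=\theta/\ve$. By \eqref{eq:spec}--\eqref{eq:tail},
\[
\Phi'_{T_\ve}(0)\longrightarrow-\theta A_1A_1^*\otimes K\diag(\Pi[f_1],\dots,\Pi[f_M])\qquad\text{as }\ve\to0,
\]
in operator norm on $L^2$. The spatial factor equals $KEE^*$, where $E:\R^I\to L^2(\T)^M$ maps $y$ to $(y_jf_j)_j$, with zero components outside $I$. It has the same nonzero eigenvalues, with the same algebraic multiplicities, as $E^*KE=B$.

So the limit operator does not have the eigenvalue $1$, and its eigenvalues in $(1,\infty)$ have odd total multiplicity. Both properties persist under small real compact perturbations, since nonreal eigenvalues occur in conjugate pairs. Hence, for every small $\ve$, the fixed point $0$ of $\Phi_{T_\ve}$ has index $-1$.

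Fix such an $\ve$ and the corresponding densities $\rho_j$. If $0$ were the only fixed point of $\Phi_T$ for every $T\in(0,T_\ve]$, its index would be independent of $T$, by homotopy invariance of the Leray--Schauder degree on the unit ball of $\mathcal X$. But the index is $+1$ for small $T$ and $-1$ for $T=T_\ve$. So for some horizon there is a second solution. \qed

\end{document}
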